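\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\par\medskip}
\newcommand{\pr}{{\sf P}}
\newcommand{\ex}{{\sf E}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cP}{{\cal P}}
\newcommand{\bP}{{\bf P}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Dorfman Pooling with a Social Graph Has Approximation Threshold $2.0232\ldots$\\ at Small Constant Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dorfman's two-stage method uses fewer tests when positively correlated samples are pooled together, and several heuristics form such pools from a social graph. We determine how close to the optimal pools a polynomial-time algorithm can come, assuming noiseless tests and unrestricted pool sizes. The answer is an explicit constant $\alpha=2.0232\ldots$. For any joint distribution that can be sampled and whose prevalence rate is bounded below by a constant, a greedy algorithm comes within a factor $\alpha+\delta$ of the optimal expected number of tests, for any $\delta>0$. Conversely, the factor $\alpha-\delta$ is NP-hard for the independent cascade model on undirected graphs of bounded degree, with constant seeding and propagation probabilities that depend on $\delta$. If the pools must have equal sizes, then every constant factor is NP-hard in the same sense. Finally, if the prevalence rate may vanish and each edge has its own propagation probability, then under the Small-Set Expansion Hypothesis it is hard to improve on random pooling by any fixed percentage.
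\end{abstract}

{\bf Keywords:} group testing, social networks, independent cascade, approximation algorithms, hardness of approximation.

\section{Introduction}\label{sec:intro}

In Dorfman's two-stage method \cite{dorfman}, a population is partitioned into pools, each pool is tested once, and the members of the positive pools are retested one by one. For i.i.d.\ samples only the pool sizes matter. For a contagious disease it also matters who is pooled with whom, since infections that fall into the same pool cause only one round of retests.

Lin, Yu, Liu, Chang and Chen \cite{lin} proved that positive correlation between consecutive samples in a line reduces the cost of the method; see \cite{lendle} for earlier work on exchangeable samples. They then asked how to obtain such savings from a general social graph. Their hierarchical agglomerative algorithm arranges the nodes in a line, which is cut into groups of $M$. In simulations on three real networks it saves about 20\%--35\% over random pooling. This leaves open how much of the possible saving an efficient algorithm can be guaranteed to find. The objective of this paper is to answer that question.

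Let $V$ be a set of $n$ persons, and let $X(v)$ be the indicator that the sample of $v$ is positive. The {\em risk} of a set $B\subseteq V$ is
\[
r(B)=\pr\big(X(v)=1\mbox{ for some }v\in B\big),
\]
and the prevalence rate is $r_1=\frac1n\sum_v r(\{v\})$. A {\em pooling strategy} is a partition $\cP$ of $V$. With noiseless tests, its expected number of tests is
\begin{equation}\label{eq:cost}
T(\cP)=\sum_{B\in\cP}\big(1+|B|\,r(B)\big),
\end{equation}
so $T(\cP)/n$ is its expected relative cost. Let $T^*$ be the minimum of (\ref{eq:cost}) over all partitions. Clearly $T^*\ge nr_1$.

The minimum can be computed efficiently for independent samples \cite{hwang} and for exchangeable samples \cite{landolfi}. For networks, Bertolotti and Jadbabaie \cite{bertolotti} analyzed pooling by community in a stochastic block model, and Sewell \cite{sewell} searched for good pools by simulated annealing. The closest earlier work is that of Silva and Singh \cite{silva}, who showed that the network problem is computationally hard and designed heuristics for it. Other results concern fully adaptive testing \cite{nikpey}, nonadaptive pooling matrices \cite{li}, or welfare under a test budget \cite{finster}. To our knowledge, no constant-factor guarantee for (\ref{eq:cost}) was known for general correlations, and no approximation threshold was known for social graphs.

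Our results are stated in terms of the unique number $\alpha>1$ that satisfies
\begin{equation}\label{eq:alpha}
\alpha+\ln(\alpha-1)=\kappa,\qquad\mbox{where}\quad \kappa=\sum_{j=1}^\infty\frac{\ln(j(j+1))}{j(j+1)} .
\end{equation}
Numerically, $\kappa=2.0462\ldots$ and $\alpha=2.0232\ldots$. The first main result is an algorithm. It makes no assumption on the correlations, and it needs only simulated or previously observed outbreaks.

\begin{theorem}\label{the:alg}
Let $X$ have any joint distribution, and let $2\le K\le n$. Given $\lceil 2K^4\ln n\rceil$ independent copies of $X$, Algorithm~\ref{alg:greedy} runs in time $n^{O(K)}$ and, with probability at least $1-1/n$, returns a pooling strategy with
\begin{equation}\label{eq:alg}
T(\cP)\le \alpha T^*+\frac{7n}{K}+K^2 .
\end{equation}
Consequently, for fixed $p,\delta>0$, the factor $\alpha+\delta$ is achievable in randomized polynomial time for all distributions with $r_1\ge p$.
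\end{theorem}

The second main result is that $\alpha$ cannot be improved, even for a homogeneous epidemic. We use the independent cascade (IC) model \cite{kempe} on a simple undirected graph $G$ with node set $V$:
\begin{description}
\item[(A1)] Seeding: each node is a seed with probability $\epsilon$, independently.
\item[(A2)] Propagation: each edge is open with probability $\phi$, independently of everything else.
\item[(A3)] Generations: a node is positive if an open path with at most $D$ edges joins it to a seed.
\end{description}
The usual IC model has $D=\infty$. The experiments in \cite{lin} use $D=2$, with a fixed number of random seeds in place of (A1).

\begin{theorem}\label{the:hard}
Let $D\in\{2,\infty\}$ and $0<\delta<1$. There are constants $\epsilon,\phi\in(0,1)$ and $\Delta$ such that the following problem is NP-hard under (A1)--(A3): given a graph of maximum degree at most $\Delta$ and a number $T_0$, distinguish $T^*\le T_0$ from $T^*>(\alpha-\delta)T_0$.
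\end{theorem}

These instances have $r_1\ge\epsilon$, so Theorem~\ref{the:alg} applies to them. Moreover, the cost of a given strategy can be estimated by simulation. Hence, unless ${\rm NP}\subseteq{\rm BPP}$, the number $\alpha$ is exactly the infimum of the factors that are achievable in randomized polynomial time for every constant lower bound on the prevalence rate.

Algorithm~\ref{alg:greedy} uses pools of different sizes, and the third main result shows that this is necessary. A {\em line strategy}, as in \cite{lin}, orders the persons and cuts the order into consecutive groups of one size. The last group may be smaller.

\begin{theorem}\label{the:line}
Let $D\in\{2,\infty\}$ and $\rho>1$. There are constants $\epsilon,\phi,\Delta$ and $M$ such that, under (A1)--(A3), it is NP-hard to distinguish the following cases for a graph of maximum degree at most $\Delta$ and a number $T_0$: (a) some line strategy with group size $M$ costs at most $T_0$; (b) every line strategy, with any group size, costs more than $\rho T_0$.
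\end{theorem}

The last result concerns the lower bound on $r_1$ in Theorem~\ref{the:alg}. By the union bound, every line strategy with group size $\lceil r_1^{-1/2}\rceil$ costs at most $(2\sqrt{r_1}+r_1)n+1$. In particular, random pooling does. At vanishing prevalence it can be hard to do better, even when almost all of this cost is avoidable.

\begin{theorem}\label{the:sse}
Assume the Small-Set Expansion Hypothesis \cite{rs}, and let $0<\delta<1$. Consider the IC model with $D=2$ in which $\epsilon$ and a separate propagation probability for each edge are part of the input. It is NP-hard to distinguish $T^*\le\delta n\sqrt{r_1}$ from $T^*\ge(2-\delta)n\sqrt{r_1}$, on instances with $r_1=\Theta(n^{-2/3})$.
\end{theorem}

The proof of Theorem~\ref{the:alg} applies the charging argument for greedy set cover \cite{chvatal} to a cost function that allows several small sets to share a pool. The proof of Theorem~\ref{the:hard} starts from Feige's coverage gap \cite{feige}. Turning the whole coverage curve $1-e^{-\tau}$ into a hardness constant is an idea of Guha and Khuller \cite{gk} and of Feige, Lov\'asz and Tetali \cite{flt}. The main new step is to realize a hard set system by an epidemic: we construct a graph in which every pool of low risk is essentially contained in a few prescribed sets.

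Section~\ref{sec:alg} proves Theorem~\ref{the:alg}. Section~\ref{sec:graph} constructs the social graphs and proves Theorems~\ref{the:hard}--\ref{the:sse}. Section~\ref{sec:num} evaluates the guarantee numerically, and Section~\ref{sec:con} lists some open problems.

\section{Mathematical Analysis of Greedy Pooling}\label{sec:alg}

\subsection{The cost of sharing a pool}

Call $|A|r(A)$ the {\em load} of a set $A$. Suppose that $j$ disjoint sets of equal size, with loads $z_1,\ldots,z_j$, are put into one pool. By the union bound, the pool costs at most $\sum_i(1/j+jz_i)$. This suggests charging a set of load $z$ the amount $g(z)$, where
\[
g(z)=\inf_{j\in\{1,2,\ldots\}}\Big(\frac1j+jz\Big).
\]
We also define
\[
F(y)=\int_0^y\frac{g(z)}{z}\,dz,\qquad w_j=\frac1{j(j+1)},\qquad y_0=\frac1{\alpha-1}\in\Big(\frac12,1\Big).
\]

\begin{lemma}\label{lem:g}
For $z\ge0$,
\begin{equation}\label{eq:g}
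g(z)=z+\sum_{j\ge1}\min\{z,w_j\}.
\end{equation}
Thus $g(z)$ is increasing and $g(z)/z$ is nonincreasing. For $y\ge1/2$,
\begin{equation}\label{eq:F}
F(y)=y+\sum_{j\ge1}w_j\Big(1+\ln\frac y{w_j}\Big)=1+y+\ln y+\kappa .
\end{equation}
Moreover, $F(y)\le\alpha(1+y)$ for all $y\ge0$, with equality at $y=y_0$.
\end{lemma}

\bproof
We have $1/j+jz=z+\sum_{i<j}z+\sum_{i\ge j}w_i$. Since the $w_i$ decrease, the best $j$ selects the smaller of $z$ and $w_i$ in every term. This proves (\ref{eq:g}), and termwise integration gives (\ref{eq:F}).

By (\ref{eq:alpha}), $\ln y_0=\alpha-\kappa$. The tangent bound $\ln y\le\ln y_0+y/y_0-1$ therefore gives $F(y)\le\alpha(1+y)$ for $y\ge1/2$, with equality at $y_0$. On $(0,1/2]$ we have $F'(y)\ge 2g(1/2)=3>\alpha$, so the inequality extends to that interval.
\eproof

\subsection{The greedy algorithm}

Algorithm~\ref{alg:greedy} first divides the population into pieces and then combines similar pieces into pools.

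\begin{algorithm}[t]
\KwIn{An integer $K$ and independent copies of $X$.}
\KwOut{A pooling strategy $\cP$.}
{\bf (G1)} Let $\hat r(A)$ be the fraction of the copies in which $A$ contains a positive sample.

{\bf (G2)} While persons remain, choose a nonempty set $A$ of at most $K$ remaining persons that minimizes $g(|A|\hat r(A))/|A|$. Call $A$ a piece and remove it.

{\bf (G3)} For each piece $A$, choose $j(A)\in\{1,\ldots,K\}$ to minimize $1/j+j|A|\hat r(A)$.

{\bf (G4)} For each pair $(s,j)$, combine the pieces with $|A|=s$ and $j(A)=j$ into pools of $j$ pieces each, leaving at most one pool with fewer pieces.
\caption{The Greedy Algorithm for Pooling Correlated Samples}\label{alg:greedy}
\end{algorithm}

\medskip
\bproof (Theorem~\ref{the:alg})
Let $\hat T$ denote (\ref{eq:cost}) with $\hat r$ in place of $r$. Give each member of a piece $A$ the price $g(|A|\hat r(A))/|A|$. The restriction $j\le K$ in (G3) raises the charge of a piece by at most $1/K$, and (G4) leaves at most $K^2$ incomplete pools. Hence
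\begin{equation}\label{eq:price}
\hat T(\cP)\le(\mbox{sum of all prices})+n/K+K^2 .
\end{equation}

Let $B$ be any set with $|B|\le K$, and list its members in reverse order of removal. When the $i^{th}$ member was removed, the first $i$ members formed a candidate in (G2). Its price is therefore at most $g(i\hat r(B))/i$. By Lemma~\ref{lem:g}, the total price of $B$ is at most
\begin{equation}\label{eq:pool}
\sum_{i=1}^{|B|}\frac{g(i\hat r(B))}{i}\le F(|B|\hat r(B))\le\alpha\big(1+|B|\hat r(B)\big).
\end{equation}
Split each pool $B$ of an optimal strategy into $\lceil|B|/K\rceil$ sets of size at most $K$. The resulting partition $\cP'$ has $T(\cP')\le T^*+n/K$. By (\ref{eq:price}) and (\ref{eq:pool}),
\[
\hat T(\cP)\le\alpha\hat T(\cP')+n/K+K^2.
\]

There are at most $n^{K^2}$ nonempty sets of size at most $K^2$. By Hoeffding's inequality, with probability at least $1-1/n$ all of them satisfy $|\hat r-r|\le1/K$. In that event $T$ and $\hat T$ differ by at most $n/K$ on each of $\cP$ and $\cP'$. Since $2\alpha+2<7$, we obtain (\ref{eq:alg}).

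If $r_1\ge p$, then $T^*\ge pn$. Taking $K=\lceil14/(\delta p)\rceil$ gives the factor $\alpha+\delta$ once $n\ge2K^2/(\delta p)$. Smaller populations have constant size and can be handled by exhaustive search with estimated risks.
\eproof

\section{Hardness of Pooled Testing with a Social Graph}\label{sec:graph}

We pass from a hard set system to a social graph in three steps. The first equips the system with small {\em cells}, in such a way that a small part of a set already meets almost all the cells that the whole set meets. The second turns cells into sources of infection, called {\em hubs}, in such a way that different sets share almost no hubs. The third implements the hubs by an undirected graph.

In Sections~\ref{sec:feige}--\ref{sec:social}, $\delta\in(0,1/20)$ is fixed. A {\em constant} is a number that does not depend on the instance. All constructions take polynomial time, and $[N]=\{1,\ldots,N\}$.

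\subsection{Hard set systems}\label{sec:feige}

A {\em set system} $(E,\cS)$ is an indexed family $\cS$ of subsets of $E$, all of the same size $m$. Put $k=|E|/m$. The system is {\em exact} if some $k$ members partition $E$. It is {\em diffuse} if, for every $\tau\ge0$, any $\tau k$ members cover at most a fraction $1-e^{-\tau}+\delta$ of $E$. A class of systems is {\em hard} if it is NP-hard to distinguish its exact members from its diffuse members. Jensen's inequality gives the following fact.
\begin{description}
\item[($*$)] In a diffuse system, a random subfamily of expected size at most $\tau k$ covers an expected fraction at most $1-e^{-\tau}+\delta$.
\end{description}

The first lemma is a version of Feige's construction \cite{feige}. We include the proof because we need its block structure.

\begin{lemma}\label{lem:feige}
There is a hard class of systems of the following form. There is a set $U$ of vertices and a family of constraints. Each constraint contains $q$ vertices, and each vertex lies in $\Delta_0$ constraints. The ground set is a disjoint union of blocks of equal size, one for each constraint. For $u\in U$ and $a\in\Sigma$, the set $S_{u,a}$ consists of a fraction $1/q$ of each block whose constraint contains $u$; thus $k=|U|$. In the exact case the partition has the form $\{S_{u,a(u)}:u\in U\}$. The block size, $q$, $\Delta_0$ and $|\Sigma|$ are constants.
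\end{lemma}

\bproof
We use the hardness of regular label cover \cite{almss,raz,feige}. An instance is a biregular bipartite graph with sides $U$ and $U'$, with a map $\psi_{uw}:\Sigma\to\Sigma'$ on each edge $uw$. Labels $a(u)\in\Sigma$ and $a'(w)\in\Sigma'$ satisfy the edge if $\psi_{uw}(a(u))=a'(w)$. For every $\xi>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\xi$ can. The degrees and alphabets are constants that depend on $\xi$, and the degree on $U'$ is at least $1/\xi$.

A constraint is a tuple $e=(w,u_1,\ldots,u_q)$, where the $u_i$ are distinct neighbors of $w\in U'$. Its block is $\{e\}\times[q]^{\Sigma'}$. The element $(e,z)$ belongs to $S_{u_i,a}$ if $z(\psi_{u_iw}(a))=i$. A labeling that satisfies every edge gives the required partition.

Suppose instead that at most a fraction $\xi$ of the edges can be satisfied, and take $\tau|U|$ sets. We may assume $\tau\le\tau_0=\ln(1/\delta)$. The chosen sets give each $u$ a list of labels, and the mean list length is $\tau$. Call a constraint {\em bad} if one of its $q$ lists is longer than $\ell$, or if two of its lists have intersecting images in $\Sigma'$.

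For a uniform constraint, the probability of a long list is at most $q\tau_0/\ell$. Let $\beta$ be the probability that the lists of $u_1$ and $u_2$ have length at most $\ell$ and intersecting images. Label each $u$ at random from its list (arbitrarily if the list is empty), and let each $w$ copy the image of the label of a random neighbor. This satisfies an expected fraction at least $\beta/(2\ell^2)$ of the edges, so $\beta\le2\ell^2\xi$. The fraction of bad constraints is thus at most $q\tau_0/\ell+q^2\ell^2\xi$.

If a constraint is not bad and its lists have total length $s$, then at least a fraction $(1-1/q)^s$ of its block is uncovered. The mean of $s$ over all constraints is $q\tau$. By convexity, the uncovered fraction of the ground set is at least
\[
(1-1/q)^{q\tau}-q\tau_0/\ell-q^2\ell^2\xi .
\]
This is at least $e^{-\tau}-\delta$ for all $\tau\le\tau_0$ if we choose $q$ large, then $\ell$ large, and then $\xi$ small.
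\eproof

\subsection{Cells}

\begin{lemma}\label{lem:cells}
For every integer $t\ge2$ there is a hard class of systems $(E,\cS)$, each given with a family $\cC$ of subsets of $E$ called cells, such that the following hold. The set size $m\ge t$ and the numbers $b$, $c$, $c'\ge1$ and $d\ge2$ are constants.
\begin{description}
\item[(C1)] Every element lies in at most $d$ members of $\cS$ and in exactly $c'$ cells. Every cell has $c$ elements, and $|\cC|\le b|E|/m$.
\item[(C2)] Every member of $\cS$ meets at most $b$ cells.
\item[(C3)] If $A$ is a singleton or a subset of a member of $\cS$, then $A$ meets at least $(1-e^{-t|A|/m})\,b$ cells.
\end{description}
\end{lemma}

\bproof
We take a Cartesian power of the system in Lemma~\ref{lem:feige}, whose set size we denote by $m_0$. An element of $E$ is a triple $(i,x,(u_j)_{j\ne i})$, where $i\in[t]$, $x$ is an element of the original system, and $u_j\in U$. For ${\bf u}\in U^t$ and ${\bf a}\in\Sigma^t$, let
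\[
S_{{\bf u},{\bf a}}=\big\{(i,x,(u_j)_{j\ne i}):\ i\in[t],\ x\in S_{u_i,a_i}\big\}.
\]
Then $m=tm_0$ and $|E|/m=|U|^t$, and we may take $d=q|\Sigma|^t$.

In the exact case, the sets with ${\bf a}=(a(u_1),\ldots,a(u_t))$ partition $E$. In the diffuse case, take $\tau|U|^t$ sets and choose $i$ and $(u_j)_{j\ne i}$ uniformly. The chosen sets that have these coordinates induce a family of original sets of expected size at most $\tau|U|$. By ($*$), the new system is diffuse.

For each tuple $(e_1,\ldots,e_t)$ of constraints, form the cell of all triples $(i,x,(u_j)_{j\ne i})$ such that $x$ is in the block of $e_i$ and $u_j\in e_j$ for $j\ne i$. There are $(|U|\Delta_0/q)^t$ cells, so (C1) holds with $b=\Delta_0^t$ and $c'=\Delta_0^{t-1}$. The set $S_{{\bf u},{\bf a}}$ meets a cell only if $u_j\in e_j$ for all $j$. There are $b$ such cells, which gives (C2).

Let $A\subseteq S_{{\bf u},{\bf a}}$ have $\beta_im_0$ elements with first entry $i$. These elements involve at least a fraction $\beta_i$ of the $\Delta_0$ blocks at $u_i$. A uniform choice among the $b$ cells above therefore misses $A$ with probability at most $\prod_i(1-\beta_i)\le e^{-t|A|/m}$. Finally, a singleton meets $b/\Delta_0\ge bt/m$ cells. This proves (C3).
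\eproof

\subsection{Hubs}

For a bipartite graph between a set $I$ of {\em items} and a set $H$ of {\em hubs}, let $\Gamma(B)$ be the set of hubs adjacent to $B\subseteq I$.

\begin{lemma}\label{lem:hubs}
There is a hard class of systems $(I,\cS')$ with set size $M_1$ and $k=|I|/M_1\ge1/\delta$, each given with a bipartite graph between $I$ and a set $H$, such that the following hold. Every item has degree $\Delta_I\ge1$ and every hub has degree $\Delta_H$. The numbers $M_1$, $\Delta_I$, $\Delta_H$ and $R\ge1$ are constants, and we write $f(B)=|\Gamma(B)|/R$.
\begin{description}
\item[(H1)] $|H|\le\delta^2kR$.
\item[(H2)] $f(S')\le1$ for every $S'\in\cS'$.
\item[(H3)] If $f(B)\le2/\delta$, then there are at most $(1+\delta)f(B)$ members of $\cS'$ that together cover all but $\delta M_1$ items of $B$.
\end{description}
\end{lemma}

\bproof
Apply Lemma~\ref{lem:cells} with $\sqrt t\ge8/\delta^2$, so that also $e^{-\sqrt t}\le\delta/4$. Put $\eta=\delta^2/(8bcd)$ and $\ell_0=\lceil4b/\delta\rceil$. Choose an integer $L\ge\delta^{-2}$ and then an integer $N>L$ so that $\theta=L/N$ satisfies
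\begin{equation}\label{eq:par}
e^{-\eta L}+\ell_0\theta\le\delta/4,\qquad \theta+2^d/L\le d\eta .
\end{equation}

{\em The new system.} Write the members of $\cS$ as $S_s$. For $x\in E$, let $J(x)$ consist of the indices $s$ with $x\in S_s$, together with dummy indices, private to $x$, that bring $|J(x)|$ up to $d$. An item {\em over} $x$ is a pair $(x,a)$ with $a\in[N]^{J(x)}$. For each nondummy index $s$ and each $j\in[N]$, the family $\cS'$ contains
\[
S'_{s,j}=\{(x,a):\ x\in S_s,\ a_s=j\}.
\]
Thus $M_1=mN^{d-1}$ and $k=N|E|/m\ge1/\delta$.

If the sets $S_s$ with $s$ in some index set partition $E$, then the corresponding sets $S'_{s,j}$, $j\in[N]$, partition $I$. In the diffuse case, take $\tau k$ members of $\cS'$. Choose $a_s\in[N]$ uniformly and independently for all indices, and select $S_s$ whenever $S'_{s,a_s}$ was taken. The selected family has expected size $\tau|E|/m$, and its expected coverage of $E$ equals the covered fraction of $I$. By ($*$), the new system is diffuse.

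{\em The hubs.} A {\em pattern} of a cell $C$ is a choice of an $L$-element set $\Lambda_s\subseteq[N]$ for each $s\in\bigcup_{x\in C}J(x)$. The pattern {\em hits} $(x,a)$ if $x\in C$ and $a_s\in\Lambda_s$ for all $s\in J(x)$. Give each cell $h_0=\binom NL^{cd}$ hubs, divided equally among its patterns, and join each hub to the items that its pattern hits. Then $\Delta_H=cL^d$ and $\Delta_I=c'h_0\theta^d$. Put $R=bh_0\theta$. If $P_C(B)$ is the probability that a uniform pattern of $C$ hits an item of $B$, then
\begin{equation}\label{eq:f}
f(B)=\frac1{b\theta}\sum_{C\in\cC}P_C(B).
\end{equation}
By (C1), $|H|\le bh_0|E|/m=kR/L$, which gives (H1). A pattern hits $S'_{s,j}$ only if its cell meets $S_s$ and $j\in\Lambda_s$. Together with (C2), this gives (H2).

To prove (H3), fix $B$ with $f(B)\le2/\delta$. Call a pair $(s,j)$ {\em heavy at} $x$ if $s\in J(x)$ and $B$ contains at least $\eta N^{d-1}$ items $(x,a)$ with $a_s=j$. Call an item $(x,a)\in B$ {\em light} if none of the pairs $(s,a_s)$ is heavy at $x$.

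{\em Light items.} Fix $x$. Take all the light items over $x$, or $N^{d-1}$ of them if there are more, and write their number as $\chi_xN^{d-1}$. Let $Y$ count those that are hit by a uniform pattern of a cell $C\ni x$. Then $\ex Y=\chi_x\theta L^{d-1}$.

Given that one of these items is hit, another that differs from it in $i$ coordinates is hit with probability at most $\theta^i$. We sum separately over the items that agree with the given one in no coordinate, in exactly one, and in at least two. The conditional mean of $Y$ is at most
\[
N^{d-1}\theta^d+d\eta N^{d-1}\theta^{d-1}+2^dL^{d-2}\le2d\eta L^{d-1},
\]
by (\ref{eq:par}). Hence $P_C(B)\ge(\ex Y)^2/\ex Y^2\ge\chi_x\theta/(2d\eta)$. Averaging over $x\in C$ and using (\ref{eq:f}) yields
\[
\sum_{x\in E}\chi_x\le2bcd\eta f(B)\le\delta/2 .
\]
In particular every $\chi_x$ is less than one, so no light item was left out. There are at most $\delta M_1/2$ light items.

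{\em Heavy pairs.} Let $\ell_C$ be the number of pairs that are heavy at some element of the cell $C$. For each such pair $(s,j)$ fix an element $x\in C$ at which it is heavy, and consider the event that the pattern hits an item $(x,a)\in B$ with $a_s=j$.

A uniform $L$-element subset of $[N]$ can be generated so as to contain $L$ independent uniform points. The product of the sets $\Lambda_{s'}$, $s'\in J(x)\setminus\{s\}$, then contains $L$ independent uniform points of $[N]^{d-1}$. Our event therefore has probability at least $\theta(1-e^{-\eta L})$. It requires $j\in\Lambda_s$, so the events of two distinct pairs occur together with probability at most $\theta^2$. Bonferroni's inequality, applied to $\min\{\ell_C,\ell_0\}$ of these events, and (\ref{eq:par}) give
\[
P_C(B)\ge(1-\delta/4)\,\theta\min\{\ell_C,\ell_0\}.
\]
Since $P_C(B)\le2b\theta/\delta$ by (\ref{eq:f}), we have $\ell_C<\ell_0$ for every cell.

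Let $z_{s,j}m$ be the number of elements at which $(s,j)$ is heavy. These elements lie in $S_s$, or there is at most one of them if $s$ is a dummy index. By (C3), $\sum_C\ell_C\ge b\sum_{s,j}(1-e^{-tz_{s,j}})$. By concavity, $1-e^{-tz}\ge(1-\delta/4)\min\{1,\sqrt t\,z\}$. Substituting in (\ref{eq:f}), we find
\begin{equation}\label{eq:heavy}
\sum_{s,j}\min\{1,\sqrt t\,z_{s,j}\}\le(1+\delta)f(B)\le4/\delta .
\end{equation}

Select $S'_{s,j}$ for every pair with $z_{s,j}\ge1/\sqrt t$. No dummy index occurs here, because $m\ge t$. By (\ref{eq:heavy}), at most $(1+\delta)f(B)$ sets are selected, and the values $z_{s,j}$ of the unselected pairs sum to at most $4/(\delta\sqrt t)\le\delta/2$. If $(x,a)\in B$ is uncovered and not light, then some unselected pair $(s,a_s)$ is heavy at $x$. Each such pair accounts for at most $z_{s,j}M_1$ items. Adding the light items, at most $\delta M_1$ items are uncovered.
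\eproof

\subsection{The social graph}\label{sec:social}

\begin{lemma}\label{lem:graph}
Let $D\in\{2,\infty\}$. There are constants $\epsilon,\phi,\Delta,M$ and a hard class of systems $(V_0,\cS'')$ with set size $M$ and $k=|V_0|/M\ge1/\delta$, each given with a graph on a set $V\supseteq V_0$ of maximum degree at most $\Delta$, such that the following hold under (A1)--(A3). We put $\pi=y_0/M$ and call the members of $\cS''$ communities.
\begin{description}
\item[(S1)] Every community has risk at most $(1+2\delta)\pi$.
\item[(S2)] Some line strategy for $V\setminus V_0$ with group size $M$ costs at most $8\delta k$.
\item[(S3)] If $B\subseteq V$ and $r(B)\le\pi/\delta$, then there are at most $(1+5\delta)r(B)/\pi$ communities that together cover all but $2\delta M$ persons of $B\cap V_0$.
\end{description}
\end{lemma}

\bproof
Start from Lemma~\ref{lem:hubs} and replace each item by $Z$ persons, called its {\em twins}. This defines $V_0$ and $\cS''$ with $M=M_1Z$, and it preserves exactness and diffuseness. The integer $Z$ is a large constant, chosen last. The terms $o(1)$ below tend to zero as $Z\to\infty$, uniformly over the instances and over $B$.

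Replace each hub $h$ by a clique $Q_h$ of $W$ new persons. One of them, the {\em gate} of $h$, is joined to all $Z\Delta_H$ twins of the items adjacent to $h$. There are no other edges. Put $\nu=\pi/R$ and choose
\[
\begin{array}{llll}
D=\infty:\quad & W=\lceil M/(\delta R)\rceil,\quad & \phi=Z^{-2/3},\quad & \epsilon=\nu/W;\\[2pt]
D=2: & W=1, & \phi=\delta/\Delta_I, & \epsilon=\nu/(\phi Z\Delta_H).
\end{array}
\]
In both cases, for large $Z$,
\begin{equation}\label{eq:small}
\epsilon M\le\delta\pi,\qquad |H|W\le2\delta kM .
\end{equation}
The second inequality follows from (H1). The first is immediate for $D=\infty$. For $D=2$, the identity $kM_1\Delta_I=|H|\Delta_H$ gives $\epsilon M=\pi|H|/(\delta kR)$, and (H1) applies again.

{\em Upper bounds on risks.} Let $D=\infty$, and open all clique edges, which only increases risks. Consider the open self-avoiding paths with $2i$ edges that start at a given gate and alternate between twins and gates. Their expected number is at most $(\phi^2Z\Delta_H\Delta_I)^i$, and $\phi^2Z=o(1)$. The open component of $Q_h$ thus has expected size at most $(1+o(1))(W+\phi Z\Delta_H)=(1+o(1))W$. Hence $r(Q_h)\le(1+o(1))\nu$.

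For $D=2$, a gate is infected within one generation with probability at most $\epsilon+\nu=(1+o(1))\nu$. It is infected within two generations with probability at most $\epsilon+\nu+\delta\nu$.

A community is positive only if it contains a seed or an adjacent gate is infected within $D-1$ generations. By (H2) there are at most $R$ adjacent gates, so (\ref{eq:small}) gives (S1).

For (S2), list the persons of $V\setminus V_0$ clique by clique. This gives at most $2\delta k+1\le3\delta k$ pools. In both cases $r(Q_h)\le2\nu$, and the pools that meet $Q_h$ contain at most $W+2M$ persons. Since $\nu MR<1$, the expected number of retests is at most $2\nu|H|(W+2M)\le4\delta k+4\delta^2k$. This proves (S2).

{\em Lower bounds on risks.} Fix $B$ with $r(B)\le\pi/\delta$, and put $\beta=\delta^2/(2R\Delta_H)$. Let $n_h$ be the number of persons of $B\cap V_0$ adjacent to the gate of $h$, and let $a_h=\min\{1,n_h/(\beta Z)\}$. Let $O_h$ be the event that some edge from this gate to $B\cap V_0$ is open. By concavity,
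\[
\pr(O_h)\ge1-e^{-\phi n_h}\ge(1-e^{-\phi\beta Z})a_h=(1-o(1))a_h .
\]
We now define events, each of which makes $B$ positive.

For $D=\infty$, there is one event for each hub $h$: the clique $Q_h$ contains a seed, its open edges form a connected spanning subgraph, and $O_h$ occurs. Since $\phi W/\ln W\to\infty$, connectivity has probability $1-o(1)$. The event thus has probability at least $(1-o(1))\nu a_h$. These events are independent.

For $D=2$, there is one event for each gate $h$ and each neighbor $u$ of $h$: the person $u$ is a seed, the edge $uh$ is open, and $O_h$ occurs. It has probability at least $\epsilon\phi\,\pr(O_h)$. The events of $(h,u)$ and $(h',u')$ are independent if $h\ne h'$ and $u\ne u'$. Given the event of $(h,u)$, the expected number of other events with $u'=u$ is at most $\phi\Delta_I=\delta$. The expected number of other events with $h'=h$ is at most $\epsilon Z\Delta_H=o(1)$.

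In both cases the number $Y$ of events that occur satisfies
\[
\ex Y\ge(1-o(1))\nu\sum_ha_h,\qquad \ex Y^2\le(1+2\delta)\ex Y+(\ex Y)^2 .
\]
By the Cauchy--Schwarz inequality, $r(B)\ge\ex Y/(1+2\delta+\ex Y)$. Since $r(B)=o(1)$, it follows for large $Z$ that
\begin{equation}\label{eq:ah}
\sum_ha_h\le(1+3\delta)R\,r(B)/\pi\le2R/\delta .
\end{equation}

Let $B_1$ be the set of items that have at least $\beta Z$ twins in $B$. Every hub in $\Gamma(B_1)$ has $a_h=1$, so $f(B_1)\le(1+3\delta)r(B)/\pi\le2/\delta$. By (H3), at most $(1+5\delta)r(B)/\pi$ communities cover all but $\delta M$ twins of the items in $B_1$.

It remains to count the persons of $B\cap V_0$ whose items are not in $B_1$. The gate of $h$ is adjacent to at most $\min\{n_h,\Delta_H\beta Z\}\le\Delta_H\beta Za_h$ of them, and each of them is adjacent to some gate. By (\ref{eq:ah}), their number is at most $\delta Z\le\delta M$. This proves (S3).
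\eproof

\subsection{The gap in the testing cost}

Consider an instance of Lemma~\ref{lem:graph}. In the exact case, use the $k$ disjoint communities as pools and append the line in (S2). This is a line strategy with group size $M$, and it costs at most
\begin{equation}\label{eq:yes}
(1+y_0+10\delta)k .
\end{equation}
The next lemma shows that in the diffuse case every cheap strategy breaks the communities into pieces of many sizes.

\begin{lemma}\label{lem:pieces}
Suppose that the system is diffuse and $T(\cP)\le\lambda k$. Put $\delta'=(4\lambda+1)\delta$. There are disjoint pieces, each contained in a pool, whose sizes $x_iM$ satisfy
\begin{equation}\label{eq:profile}
\sum_ix_i\ge(1-\delta')k,\qquad \sum_i\min\{x_i,s\}\ge\Big(s+s\ln\frac1s-\delta'\Big)k\quad(0<s\le1).
\end{equation}
Moreover, a pool that contains $j$ pieces has risk at least $j\pi/(1+5\delta)$.
\end{lemma}

\bproof
The pools of risk above $\pi/\delta$ contain at most $\lambda k\delta/\pi\le2\lambda\delta kM$ persons. Discard them. Apply (S3) to each other pool and discard its uncovered persons. There are at most $\lambda k$ pools, so this removes at most $2\lambda\delta kM$ further persons of $V_0$. Within each pool, assign every remaining person to one of the covering communities that contains that person. The nonempty classes are the pieces. The bound on the risk follows from (S3), and $\sum_ix_i\ge(1-4\lambda\delta)k$.

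Let $\tau k$ be the number of pieces with $x_i>s$. They are disjoint and each lies in a community, so their values $x_i$ sum to at most $(1-e^{-\tau}+\delta)k$. Hence
\[
\sum_i\min\{x_i,s\}\ge(e^{-\tau}+\tau s-\delta')k.
\]
The right side is smallest at $\tau=\ln(1/s)$.
\eproof

\bproof (Theorem~\ref{the:hard})
We show that the ratio between the two cases approaches $\alpha$ as the parameter $\delta$ of the construction tends to zero. In the diffuse case, let $\cP$ be a strategy with $T(\cP)\le5k$, and apply Lemma~\ref{lem:pieces} with $\lambda=5$. A pool with $j\ge1$ pieces costs at least
\[
\frac{1+jy_0\sum x_i}{1+5\delta}\ge\frac{\sum g(y_0x_i)}{1+5\delta},
\]
where the sums run over its pieces. Add these bounds, keep the first $j_0$ terms of the series in (\ref{eq:g}), and apply (\ref{eq:profile}) with $s=w_j/y_0\le1$. This gives
\[
(1+5\delta)\frac{T(\cP)}k\ge y_0+\sum_{j\le j_0}w_j\Big(1+\ln\frac{y_0}{w_j}\Big)-(j_0+1)\delta' .
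\]
Take $j_0$ large and then $\delta$ small. By Lemma~\ref{lem:g}, the right side comes arbitrarily close to $F(y_0)=\alpha(1+y_0)$. Since $F(y_0)<5$, the resulting bound holds for all strategies. Comparing it with (\ref{eq:yes}) completes the proof.
\eproof

\bproof (Theorem~\ref{the:line})
Take $T_0=3k$, so that (\ref{eq:yes}) gives case (a) for exact systems. In the diffuse case, suppose that a line strategy with group size $M'$ costs at most $\lambda k$, where $\lambda=3\rho$. It has at most $\lambda k$ pools, so $M'\ge M/\lambda$.

By (\ref{eq:profile}) with $s=\delta'$, there are at least $k\ln(1/\delta')$ pieces. Only pools of risk at most $\pi/\delta$ contain pieces, so the last pool contains at most $2/\delta\le2k$ of them. The expected number of retests in the other pools is therefore at least
\[
\frac M\lambda\cdot\frac\pi{1+5\delta}\Big(\ln\frac1{\delta'}-2\Big)k=\frac{y_0\,(\ln(1/\delta')-2)}{\lambda(1+5\delta)}\,k .
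\]
For small $\delta$ this exceeds $\lambda k$, a contradiction.
\eproof

\begin{remark}
{\rm In \cite{landolfi}, a pool of one person is not retested. Theorems~\ref{the:alg} and~\ref{the:hard} hold under that convention too. In (G2), add the option of testing one person alone at price $1$. In Lemma~\ref{lem:pieces}, discard the pools of one person as part of the allowance of $2\delta M$ persons per pool.}
\end{remark}

\subsection{Vanishing prevalence}

The Small-Set Expansion Hypothesis \cite{rs} states that for every $\zeta>0$ there is $x>0$ for which the following problem on regular graphs is NP-hard: distinguish the case where some set containing a fraction $x$ of the vertices has edge expansion at most $\zeta$ from the case where all such sets have edge expansion at least $1-\zeta$.

We use a consequence due to Raghavendra, Steurer and Tulsiani \cite[Theorem 3.5]{rst}. Let $\omega$ be a symmetric probability distribution on pairs of vertices, with marginal $\mu$. Under the hypothesis, for every integer $q$ and all small $\zeta,\gamma>0$, it is NP-hard to distinguish the following cases.
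\begin{description}
\item[(a)] The vertices can be partitioned into $q$ sets of measure $1/q$ so that the pairs joining different sets have total weight at most $2\zeta$.
\item[(b)] Every set $S$ satisfies $\omega(S\times S)\le\Psi_\zeta(\mu(S))+\gamma$.
\end{description}
Here $\Psi_\zeta(x)$ is the probability that two standard Gaussian variables with correlation $1-\zeta/2$ both lie in their upper tails of probability $x$. Since $\Psi_\zeta(x)=o(x)$ as $x\to0$, there is $x_0=x_0(\zeta)>0$ such that $\Psi_\zeta(x)\le\zeta x$ for $x\le2x_0$.

\medskip
\bproof (Theorem~\ref{the:sse})
Choose a large constant $L$, then $\zeta$ small, and then $\gamma$ small and $q$ large. Round $\omega$ to a symmetric distribution whose weights are multiples of $n_0^{-1/2}$, where $n_0$ is a sufficiently large square of polynomial size, and delete the vertices of measure zero. In case (a), the sets now have measure at most $2/q$ and the crossing weight is at most $3\zeta$. In case (b), $\omega(S\times S)\le\zeta\mu(S)+2\gamma$ whenever $\mu(S)\le x_0$. In this proof $o(1)$ refers to $n_0\to\infty$.

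Replace each vertex $u$ by $n_0\mu(u)$ persons. For persons $u'$ and $v'$ that come from $u$ and $v$, put $\bP(u',v')=\omega(u,v)/(n_0\mu(u)\mu(v))$. Take $n_0^2$ disjoint copies of this population, so that $n=n_0^3$. The resulting block diagonal matrix $\bP$ is symmetric and stochastic, with entries at most $n_0^{-1/2}$. Give the edge between distinct persons $u',v'$ the propagation probability $L\bP(u',v')$. Put
\[
\epsilon=q^2/n_0^2,\qquad \sigma=L\sqrt\epsilon,\qquad m_1=\lceil2/\sigma\rceil .
\]

We first show that every set $A$ with $|A|\le2m_1$ satisfies
\begin{equation}\label{eq:sse}
r(A)\ge\sigma^2\big((1-o(1))|A|-L^2\|\bP\one_A\|^2\big),
\end{equation}
where the norm is Euclidean. Count the open paths $(u,w,v)$ on three distinct persons such that $u$ is a seed and $v\in A$. Their expected number is $(1-o(1))\sigma^2|A|$, which is $o(1)$. We bound the expected number of ordered pairs of distinct such paths. Pairs with different seeds contribute at most $\sigma^2|A|(\sigma^2|A|+O(\epsilon))=o(\sigma^2|A|)$. Pairs with the same seed and the same first edge contribute at most $\epsilon L^3\|\bP\one_A\|^2$. Pairs with the same seed and no common edge contribute at most $\epsilon L^4\|\bP^2\one_A\|^2\le\epsilon L^4\|\bP\one_A\|^2$. The remaining pairs form triangles and contribute at most $\epsilon L^3|A|n_0^{-1/2}$. Bonferroni's inequality gives (\ref{eq:sse}).

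Applying (\ref{eq:sse}) to single persons, and the union bound in the other direction, we obtain
\begin{equation}\label{eq:prev}
(1-o(1))\sigma\le\sqrt{r_1}\le(1+1/L)\sigma .
\end{equation}

In case (a), use the $q$ sets of each copy as pools. Counting seeds inside a pool and open paths that reach it from outside, we see that the risks of these $q$ pools sum to at most $\epsilon n_0(1+3\zeta L+6\zeta L^2)\le2\epsilon n_0$. Each copy costs at most $q+4\epsilon n_0^2/q=5q$. Hence $T^*\le5\sigma n/L$.

In case (b), put $x_1=\sqrt\zeta\,x_0/4$, and let $A$ be a set of $xn_0$ persons in one copy, with $x\le2x_1$. Let $f_1(u)$ and $f_2(u)$ be the averages of $\one_A$ and $\bP\one_A$ over the persons of that copy that come from $u$. Both functions take values in $[0,1]$ and have $\mu$-mean $x$. The set $S$ on which one of them exceeds $\sqrt\zeta$ has $\mu(S)\le2x/\sqrt\zeta\le x_0$. Therefore
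\begin{equation}\label{eq:level}
\frac{\|\bP\one_A\|^2}{n_0}=\sum_{u,v}\omega(u,v)f_1(u)f_2(v)\le2\sqrt\zeta\,x+\omega(S\times S)\le4\sqrt\zeta\,x+2\gamma .
\end{equation}

Take any pooling strategy. Split each pool larger than $2m_1$ into parts with sizes between $m_1$ and $2m_1$, and regard each other pool as one part. For large $q$ we have $2m_1\le x_1n_0$. The intersections of the parts with one copy can then be merged into at most $1+1/x_1$ sets of size at most $2x_1n_0$. Merging can only increase the sum of the squared norms. Thus, for small $\gamma$, (\ref{eq:level}) gives $\sum_A\|\bP\one_A\|^2\le5\sqrt\zeta\,n$, where $A$ runs over the parts.

For an unsplit pool we have $1+\sigma^2|A|^2\ge2\sigma|A|$, and for a part of a split pool we have $\sigma^2|A|^2\ge2\sigma|A|$. By (\ref{eq:sse}) and the monotonicity of risk,
\[
T^*\ge(1-o(1))2\sigma n-2m_1\sigma^2L^2\cdot5\sqrt\zeta\,n\ge2\sigma n\big(1-o(1)-15L^2\sqrt\zeta\big).
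\]
In view of (\ref{eq:prev}), the two cases give the stated gap.
\eproof

\section{Numerical Results}\label{sec:num}

The bound (\ref{eq:pool}) holds pool by pool. Apart from the additive terms in (\ref{eq:alg}), the members of an optimal pool of load $y$ cost the greedy algorithm at most $F(y)$ tests, compared with the optimal $1+y$. Table~\ref{tab:ratio} lists this ratio, computed from (\ref{eq:F}).

\begin{table}[h]
\centering
\caption{The guarantee for an optimal pool of load $y$.}\label{tab:ratio}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$y$ & 0.5 & 0.75 & $y_0\approx0.9773$ & 1 & 2 & 4 & 8\\ \hline
$F(y)/(1+y)$ & 1.9021 & 2.0049 & {\bf 2.0233} & 2.0231 & 1.9131 & 1.6865 & 1.4584\\ \hline
\end{tabular}
\end{table}

The ratio is largest when the two stages use almost the same number of tests. If the number $j$ of pieces in a pool could be any positive real number, then $g(z)$ would be $2\sqrt z$ and the largest ratio would be $\max_y4\sqrt y/(1+y)=2$. The excess of $\alpha$ over $2$ arises because $j$ is an integer. Theorem~\ref{the:hard} shows that even this excess is unavoidable.

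\section{Conclusion}\label{sec:con}

We determined the approximation threshold for choosing Dorfman pools for correlated samples. When the prevalence rate is bounded below by a constant, a greedy algorithm comes arbitrarily close to the factor $\alpha=2.0232\ldots$ for every joint distribution that can be sampled. Every smaller factor is NP-hard for independent cascades on graphs of bounded degree, with suitable constant parameters. Unequal pool sizes are needed for any factor that is uniform over these parameters.

Three questions remain open.
\begin{description}
\item[(i)] Fixed parameters: the constants $\epsilon$ and $\phi$ in Theorem~\ref{the:hard} are very small and depend on $\delta$. The best factor for given values, such as $\phi=0.1$ and a prevalence rate of 1\%, may be smaller than $\alpha$.
\item[(ii)] A prescribed group size: by Theorem~\ref{the:line}, the best factor for line strategies with group size $M$ is unbounded in $M$. We have not determined its rate of growth.
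\item[(iii)] Running time: step (G2) is an exhaustive search, so Algorithm~\ref{alg:greedy} is not practical at low prevalence. Theorem~\ref{the:sse} is evidence against a general remedy, but faster algorithms may exist for special classes of social graphs.
\end{description}

\end{document}
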